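# Inventory as a Substitute for Foresight: Order-optimal Layered-price Greedy Policies for Two-layer Multi-item Order Fulfillment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much extra inventory a retailer needs to fulfill multi-item orders, without any forecast, almost as cheaply as a clairvoyant planner. At equal inventory, the best competitive ratio in the adversarial two-layer model grows with the number of front distribution centers (FDCs) and with the spread of costs. We let the online policy hold $\beta$ times the planner's inventory and determine the trade-off. For time-invariant costs and orders of at most $q\ge2$ units, the optimal deterministic ratio is $1+\Theta(q2^{-\beta})$. When stock is deep relative to individual orders, it is $1+\Theta(qe^{-\beta})$, with or without randomization. The hidden constants are absolute, so the inventory multiple needed for a ratio of $1+\varepsilon$ is determined up to an additive constant. The same laws hold for distance-based costs in any metric, and, with $\max\{q,b/a\}$ in place of $q$, for costs that vary arbitrarily in $[a,b]$. A polynomial-time version adds only $\ln q$ to the ratio, which is essentially unavoidable. As a special case, the ratio for online transportation with $\beta$-fold capacity improves from $1+2/(\beta-2)$ to the optimal $1+\Theta(2^{-\beta})$. With a single FDC, the optimal deterministic ratio is $\Theta(q^{1/\beta})$.

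## 1. Introduction

An online retailer must choose, as each order arrives, which warehouses will ship it. Every warehouse used adds a parcel and its fixed cost. Every unit taken from a small local warehouse may force a later order to be split or shipped from far away. A good policy must weigh these effects, often for products whose demand is hard to forecast.

Chen et al. (2026) characterized what can be guaranteed without forecasts in a network of $K$ FDCs and one regional distribution center (RDC). Let $f_0$ be the fixed cost of the RDC and $f_1,\dots,f_K$ those of the FDCs. For time-invariant costs and $K\ge2$, the optimal competitive ratio is $(f_0+\sum_{k\ge1}f_k)/\min_{k\ge1}f_k$, which is at least $K$. If variable costs fluctuate in $[a,b]$, it is at least $b/(4a)$. In a large network, therefore, no fulfillment rule can guarantee a cost close to the clairvoyant's.

Firms usually protect themselves against unknown demand by holding more stock. This suggests a quantitative question: *how much inventory replaces knowledge of the future?* The bounds above suggest an answer that grows with the network and with its cost ratios. We show that, for stable or distance-based costs, the answer is the logarithm of the order size.

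### 1.1 Overview of Our Model

**Model.** We use the model of Chen et al. (2026), with arbitrary FDC inventories, an unlimited RDC, and multi-unit multi-item orders of at most $q$ units. A variable cost is the sum of a distance to the customer and a handling cost that may fluctuate within a factor $\kappa$. This covers both cost structures of that paper. It also covers geographic costs of unbounded spread.

**Competitive Analysis.** An adversary chooses the network, the inventories, the costs and the orders. The online policy starts with $\beta$ units for each unit held by the clairvoyant benchmark. Equivalently, we compare the firm with a clairvoyant who holds a $1/\beta$ share of its stock.

### 1.2 Our Contributions

**A Layered-price Greedy Framework.** For each item, the policy computes what it would cost to reroute its past shipments if its inventory were cut back in stages, with geometrically less weight on each deeper cut. It then serves each order at least shipping cost plus increase in this potential. It does not need to know $q$, the horizon, or the optimal cost.

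**Matching Upper and Lower Bounds.** Table 1 lists the results. For general networks, the bounds match up to an absolute constant in the *excess* of the ratio over one. Each additional copy of the inventory halves this excess, or divides it by $e$ when stock is deep. For time-invariant or distance-based costs, a ratio of $1+\varepsilon$ therefore requires $\beta=\log_2(q/\varepsilon)\pm O(1)$, or $\beta=\ln(q/\varepsilon)\pm O(1)$ with deep stock.

| Network | Variable costs | Upper bound | Lower bound |
|---|---|---|---|
| Multi-FDC | Time-invariant | $1+4q\,2^{-\beta}$ | $1+\frac{q-1}{2}\,2^{-\beta}$ |
| Multi-FDC | Varying in $[a,b]$ | $1+4\max\{q,\frac ba\}2^{-\beta}$ | $1+\max\{\frac{q-1}2,\frac ba-1\}2^{-\beta}$ |
| Multi-FDC | Distance-based | $1+4\max\{q,4\}2^{-\beta}$ | $1+\max\{\frac{q-1}2,2\}2^{-\beta}$ |
| Multi-FDC, deep stock | General | $1+17\max\{q,\kappa,4\}e^{-\beta}$ | $1+\max\{q-1,\kappa-1,2\}e^{-\beta}$ |
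| Single-FDC | Time-invariant | $2q^{1/\beta}$ | $\lfloor q^{1/\beta}\rfloor-1$ |

*Table 1. Summary of results (Theorems 1, 2, 4 and 5). Here $\beta$ is a positive integer, and $\beta\ge3$ in rows 3 and 4. All our policies are deterministic. The lower bound in row 4 also applies to randomized policies. Lower bounds are worst cases over networks and fixed costs.*

**Computational Efficiency.** Minimizing the cost of even one order is NP-hard. A polynomial-time instantiation of the framework adds $\ln q$ to the ratio (Theorem 3). Thus the factor $1+\ln q$, obtained by Ma (2023) asymptotically under a known demand distribution, is achievable up to $\varepsilon$ in our model for adversarial orders and arbitrary stock levels, at a logarithmic inventory multiple.

**Improvement upon Existing Work.** The myopic policy and the multi-FDC policies of Chen et al. (2026) need $\beta=\Omega(q)$ to reach a constant ratio (Example 1). Ours needs exponentially less. For the classical online transportation problem with $\beta$-fold capacity, the best previous ratio we know of is $1+2/(\beta-2)$. We obtain $1+2^{4-\beta}$ and show that no deterministic algorithm beats $1+2^{1-\beta}$ (Corollary 2).

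### 1.3 Literature Review

**Multi-item fulfillment.** Xu et al. (2009) study the reduction of split shipments. Acimovic and Graves (2015) price inventory with a transportation problem built from forecasts, and Andrews et al. (2019) develop forecast-free primal-dual rules. Jasin and Sinha (2015), Ma (2023) and Amil et al. (2025) prove guarantees under a known demand distribution. The adversarial two-layer model is due to Zhao et al. (2025) for one FDC and to Chen et al. (2026) for many. Both papers compare policies at equal inventory.

**Resource augmentation.** Comparison with a benchmark that has fewer resources goes back to Sleator and Tarjan (1985). Online transportation is the one-item, unit-order case of our problem with distance costs only. Its optimal deterministic ratio with $K$ sites is $2K-1$ (Arndt et al. 2025). Kalyanasundaram and Pruhs (2000a) obtain a constant ratio with doubled capacity. Caragiannis et al. (2016) and Arndt et al. (2023) show that greedy has ratio exactly $1+2/(\beta-2)$ for integers $\beta\ge3$.

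**Online resource allocation.** Prices that grow exponentially with load are classical (Awerbuch et al. 1993, Aspnes et al. 1997, Bartal et al. 2003). The growth factor $1+1/B$ used below appears in online $b$-matching (Kalyanasundaram and Pruhs 2000b). Standard analyses lose a logarithm of the number of resources or of the range of values, and both are unbounded here. Our layered potential removes these dependencies.

We borrow several other tools. Bounding a greedy rule by adding the optimal load to the final online load is familiar from load balancing (Awerbuch et al. 1995). The supermodularity properties of minimum-cost flows go back to Gale and Politof (1981). Our polynomial-time rule uses the greedy augmentation of Guha and Khuller (1999) and Charikar and Guha (2005). Our multi-FDC lower bounds embed the assignment instances of Azar et al. (1995) into multi-item orders.

## 2. Model Description

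There are $n$ items and distribution centers (DCs) $0,1,\dots,K$, where $0$ is the RDC. The benchmark holds $I_k^i\in\mathbb Z_{\ge0}$ units of item $i$ at FDC $k$, and $I_0^i=\infty$. The online policy holds $\beta I_k^i$ units. Stock is not replenished.

In period $t=1,\dots,T$, an order requests $S_t^i$ units of each item $i$, with $\sum_iS_t^i\le q$. A *plan* for this order is an array $m=(m_k^i)$ of nonnegative integers with $\sum_km_k^i=S_t^i$ for all $i$. Its cost is

$$V_t(m)=\sum_{k=0}^K\Big[f_k\,\mathbb I\Big(\sum_im_k^i>0\Big)+\sum_ic_{k,t}^im_k^i\Big],$$

where all costs are nonnegative. After seeing the order, its destination and its costs, the policy must commit to a plan that its remaining stock allows.

**Assumption 1.** We have $c_{k,t}^i=d^i(k,\xi_t)+h_{k,t}^i$. Here $\xi_t$ is the destination of order $t$, and $d^i$ is a known pseudometric on a set containing the DCs and the destinations. The handling costs satisfy $\bar h_k^i/\kappa\le h_{k,t}^i\le\bar h_k^i$ for known numbers $\bar h_k^i\ge0$ and some $\kappa\ge1$.

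Three special cases appear in Table 1:

- *Time-invariant costs:* $d^i\equiv0$ and $\kappa=1$.
- *Costs varying in $[a,b]$:* $d^i\equiv0$, $\bar h_k^i=b$ and $\kappa=b/a$.
- *Distance-based costs:* $d^i$ is arbitrary and $\kappa=1$.

The next assumption measures the depth of the stock by an integer $B\ge1$.

**Assumption 2.** For every FDC $k$, item $i$ and period $t$, the number $I_k^i/B$ is an integer and $\min\{S_t^i,I_k^i\}\le I_k^i/B$.

Every instance satisfies Assumption 2 with $B=1$. We say that stock is *deep* if it holds with $B\ge\beta$. Throughout, $\beta B$ is an integer.

**Competitive Ratio.** Let $\mathrm{ALG}$ be the total cost of the policy, and let $\mathrm{OPT}$ be the least total cost achievable offline with inventory $I$. The ratio $\mathfrak R_\beta(\mathrm{ALG})$ is the supremum of $\mathbb E[\mathrm{ALG}]/\mathrm{OPT}$ over the class of instances under discussion. The supremum ranges over all fixed costs and, except in Section 4, over all $K$. A positive cost against $\mathrm{OPT}=0$ counts as an infinite ratio. We write $m_t^*$ for the plans of an optimal offline solution.

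## 3. Competitive Ratio Upper & Lower Bounds for Multi-FDC Networks

### 3.1 Overview of Algorithmic Intuitions

**Why Extra Inventory Alone Is Not Enough.** Existing policies spend additional stock on the orders that benefit least from it.

**Example 1.** Take one FDC, $f_0=1$, $f_1=0$, and $q$ items with $I_1^i=1$. Variable costs are $\eta$ at the FDC and $2\eta$ at the RDC, where $\eta\to0$. First, $\beta$ orders each request all $q$ items. Then each item is requested once on its own.

The benchmark sends the large orders to the RDC and pays $\beta+o(1)$. The myopic policy and the Cost-Comparison policy of Chen et al. (2026) empty the FDC on the large orders and then pay at least $q$. An Order-Size gate either does the same or sends every $q$-item order to the RDC. In the latter case it pays at least $1$ on the instance consisting of the first order alone, where $\mathrm{OPT}=q\eta$. Each of these policies has ratio at least $q/\beta$.

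**Pricing a Stockout.** A natural remedy is to double the price of an item at an FDC whenever another copy of the benchmark inventory is consumed. The last price should be comparable to the damage caused by a stockout. That damage depends on where the item is still available, however, and it can grow through any number of scales as other FDCs run out.

**From Prices to Layers.** We let a minimum-cost flow measure the damage. Past shipments are pushed through layers with capacities $\beta I,(\beta-1)I,\dots,3I$, and rerouting in each layer costs about half as much as in the previous one. Adding one benchmark inventory to the load shifts all rerouting up by one layer, so it roughly doubles the potential. Hence the prices that the benchmark would have paid total little more than the prices that the policy did pay. The only loss comes from the last layer, whose weight is exponentially small.

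### 3.2 Formal Introduction of the Layered-price Greedy Framework

Let $\beta\ge3$ and put

$$\gamma=1+1/B,\qquad L=B(\beta-3),\qquad \delta=\gamma^{-L}.$$

Fix an item and omit its superscript. Vectors are indexed by DCs, and $|x|=\sum_kx_k$. Let $v_l=f_l+\bar h_l$. For $j=0,\dots,L$, layer $j$ has the capacity vector $C_j=(\beta-j/B)I$, which is integral at the FDCs and infinite at the RDC. Its rerouting costs are $\rho_j(k,k)=0$ and

$$\rho_j(k,l)=\gamma^{-j}\big(v_l+d(k,l)\big)+\delta\,d(k,l)\qquad(k\ne l).$$

Each $\rho_j$ satisfies the triangle inequality, and $\rho_0\ge\rho_1\ge\dots\ge\rho_L$. Since $B(\gamma-1)=1$,

$$B(\rho_{j-1}-\rho_j)=\rho_j-\delta d\qquad(j=1,\dots,L).\tag{1}$$

For $x,y\ge0$ with $|x|=|y|$, let $W_\rho(x,y)$ be the least cost of transporting $x$ to $y$. That is, it is the minimum of $\langle\rho,\Pi\rangle=\sum_{k,l}\rho(k,l)\Pi_{kl}$ over nonnegative matrices $\Pi$ with row sums $x$ and column sums $y$. The *potential* of a load $x\ge0$ is

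$$\Phi(x)=\min\Big\{W_{\rho_0}(x,y_0)+\sum_{j=1}^LW_{\rho_j}(y_{j-1},y_j)\ :\ 0\le y_j\le C_j,\ |y_j|=|x|\ \text{ for all }j\Big\}.\tag{2}$$

This is a minimum-cost flow problem on $O(K(L+1))$ nodes. The RDC makes it feasible for every $x$. The rerouting is only an accounting device, and no actual shipment is changed.

Let $x_t^i$ record how many units of item $i$ the policy has shipped from each DC through period $t$. Let $G_t(m)=\sum_{i,k}d^i(k,\xi_t)m_k^i$ be the distance part of a plan's cost. The *score* of a plan is

$$\Psi_t(m)=V_t(m)+\delta G_t(m)+\sum_i\big[\Phi^i(x_{t-1}^i+m^i)-\Phi^i(x_{t-1}^i)\big].$$

The score is defined even for plans that exceed the remaining stock.

> **Algorithm 1: Layered-price Greedy.** In each period $t$:
>
> 1. Use a *selection rule* to choose a plan $\hat m_t$ of low score, ignoring inventory constraints.
> 2. Convert $\hat m_t$ into a feasible plan $m_t$ by Lemma 1.
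> 3. Execute $m_t$ and set $x_t=x_{t-1}+m_t$.

The analysis uses three lemmas. The first shows that the potential already pays for stockouts. The second collects the benchmark's potential increases into a single term. Both are proved in the e-companion.

**Lemma 1.** *Suppose $x_{t-1}\le\beta I$. From any plan $\hat m$, one minimum-cost flow computation per ordered item yields a plan $m$ with $x_{t-1}+m\le\beta I$ and $\Psi_t(m)\le\Psi_t(\hat m)$. Moreover, if $x\le\beta I$ is integral, the minimum in (2) is attained with $y_0=x$.*

**Lemma 2.** *Fix an item and vectors $x,J\ge0$. Suppose $0\le x_{t-1}\le x$ and $0\le u_t\le J$ for all $t$, and $\sum_tu_t\le BJ$. Then*

$$\sum_t\big[\Phi(x_{t-1}+u_t)-\Phi(x_{t-1})\big]\le B\big[\Phi(x+J)-\Phi(x)\big].$$

The third lemma is the layer-shifting argument.

**Lemma 3.** *Fix an item. Let $x\le\beta I$ and $x^*\le I$ be nonnegative integer vectors with $|x|=|x^*|$. Let $J_k=I_k/B$ for each FDC $k$, and let $J_0\ge0$ be any finite number. Then*

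$$B\big[\Phi(x+J)-\Phi(x)\big]\le\Phi(x)+\frac\delta2\,v\cdot x^*+\delta\,W_d(x,x^*).$$

*Proof.* By Lemma 1, there is an optimal solution of (2) with $y_0=x$. Let $\Pi_j$ be its transport from $y_{j-1}$ to $y_j$, so that $\Phi(x)=\sum_{j=1}^L\langle\rho_j,\Pi_j\rangle$. Put $D=\sum_{j=1}^L\langle d,\Pi_j\rangle$. Extend the solution by

$$y_{L+1}=\Big(1-\frac1{2B}\Big)y_L+\frac1{2B}x^*.$$

Since $y_L\le3I$ and $x^*\le I$, we have $y_{L+1}\le(3-1/B)I$. Hence $y_j'=y_{j+1}+J$ satisfies $y_j'\le C_j$ for $j=0,\dots,L$. These vectors are feasible for $\Phi(x+J)$. Leaving the mass $J$ in place throughout gives

$$\Phi(x+J)\le\sum_{j=1}^L\langle\rho_{j-1},\Pi_j\rangle+\frac1{2B}W_{\rho_L}(y_L,x^*).$$

Subtract $\Phi(x)$, multiply by $B$ and apply (1):

$$B\big[\Phi(x+J)-\Phi(x)\big]\le\Phi(x)-\delta D+\tfrac12W_{\rho_L}(y_L,x^*).\tag{3}$$

Because $\rho_L(k,l)\le\delta v_l+2\delta d(k,l)$, we have

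$$\tfrac12W_{\rho_L}(y_L,x^*)\le\frac\delta2\,v\cdot x^*+\delta W_d(y_L,x^*).$$

Symmetry and the triangle inequality for $W_d$ give $W_d(y_L,x^*)\le D+W_d(x,x^*)$. Substituting in (3), the terms $\delta D$ cancel. ∎

### 3.3 Instantiation: Exact Selection

The *Exact* rule selects a plan of minimum score. Section 3.4 shows that this takes polynomial time when either $K$ or $q$ is fixed. Define

$$U^*=\sum_{t,i,k}(f_k+\bar h_k^i)\,m_{k,t}^{i,*},\qquad G^*=\sum_tG_t(m_t^*).$$

**Theorem 1.** *Under Assumptions 1 and 2 with $\beta\ge3$, Layered-price Greedy with the Exact rule satisfies*

$$\mathrm{ALG}\le\mathrm{OPT}+\frac\delta2U^*+2\delta G^*\le\Big(1+\frac\delta2\max\{q,\kappa,4\}\Big)\mathrm{OPT}.$$

*If all $d^i$ vanish, the $4$ can be dropped from the maximum. For $B=1$ we have $\delta/2=4\cdot2^{-\beta}$, and for $B\ge\beta$ we have $\delta/2\le17e^{-\beta}$.*

*Proof.* **Step I: Comparing scores.** By Lemma 1, the executed plans are feasible and $\Psi_t(m_t)\le\Psi_t(m_t^*)$. Let $G=\sum_tG_t(m_t)$. Summing over $t$ and using $\Phi^i(0)=0$ gives

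$$\mathrm{ALG}+\delta G+\sum_i\Phi^i(x_T^i)\le\mathrm{OPT}+\delta G^*+\sum_i\sum_t\big[\Phi^i(x_{t-1}^i+m_t^{i,*})-\Phi^i(x_{t-1}^i)\big].\tag{4}$$

**Step II: Bounding the benchmark's potential increases.** Fix $i$ and let $x^{i,*}=\sum_tm_t^{i,*}$. Set $J_k=I_k^i/B$ at the FDCs and $J_0=x_0^{i,*}$. Assumption 2 gives $m_t^{i,*}\le J$, and feasibility of the benchmark gives $x^{i,*}\le BJ$. By Lemmas 2 and 3, the inner sum in (4) is at most

$$\Phi^i(x_T^i)+\frac\delta2\,v^i\cdot x^{i,*}+\delta W_{d^i}(x_T^i,x^{i,*}).$$

Within each order, pair the policy's units of item $i$ with the benchmark's. If a pair is shipped from $k$ and $l$, then $d^i(k,l)\le d^i(k,\xi_t)+d^i(l,\xi_t)$. Therefore $\sum_iW_{d^i}(x_T^i,x^{i,*})\le G+G^*$.

**Step III: Conclusion.** Substitute these bounds in (4). The potentials and the terms $\delta G$ cancel, which proves the first inequality.

A shipment contains at most $q$ units, and $\bar h_k^i\le\kappa h_{k,t}^i$. Thus $U^*$ is at most $q$ times the benchmark's fixed cost plus $\kappa$ times its handling cost. The rest of $\mathrm{OPT}$ is $G^*$, so the second inequality follows.

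Finally, $B\ln(1+1/B)\ge1-1/(2B)$. For $B\ge\beta$ this gives $\delta\le e^{3.5-\beta}<34e^{-\beta}$. ∎

The first inequality shows that $q$ can be replaced by the average number of units in a benchmark shipment, weighted by fixed cost.

**Remark 1.** If all $d^i$ vanish, the bound $1+4\max\{q,\kappa\}2^{-\beta}$ is also achievable for $\beta\in\{1,2\}$. Use the ungated priority rule of Chen et al. (2026), ranking DCs by $v_k^i$. It consumes the units of least $v_k^i$, so its cost is at most $U^*\le\max\{q,\kappa\}\mathrm{OPT}$.

**Lower Bound.** Both the rate of decay and the linear dependence on $q$ and $\kappa$ are necessary. The proof is in Section EC.3.

**Theorem 2.** *The following lower bounds on $\mathfrak R_\beta(\mathrm{ALG})$ hold.*

| Instances | Deterministic policies, $B=1$, integer $\beta\ge1$ | Randomized policies, any $B$, $\beta\ge1$ |
|---|---|---|
| (a) Equal FDC fixed costs, no variable costs | $1+\frac{q-1}2\,2^{-\beta}$ | $1+(q-1)e^{-\beta}$ |
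| (b) Unit orders, handling costs only | $1+(\kappa-1)2^{-\beta}$ | $1+(\kappa-1)e^{-\beta}$ |
| (c) Unit orders, distance costs only | $1+2\cdot2^{-\beta}$ | $1+2e^{-\beta}$ |

Row (a) also applies when variable costs must lie in $[a,b]$, because scaling up the fixed costs makes them negligible. Comparing Theorem 1 with row (a) answers our opening question.

**Corollary 1.** *Let costs be time-invariant or distance-based, let $q\ge2$ and $0<\varepsilon\le1$, and let $\beta$ be an integer.*

1. *For a deterministic ratio of $1+\varepsilon$ on all instances, $\beta\ge\log_2(q/\varepsilon)+3$ is sufficient and $\beta\ge\log_2(q/\varepsilon)-2$ is necessary.*
2. *With deep stock, $\beta\ge\ln(q/\varepsilon)+4$ is sufficient, and $\beta\ge\ln(q/\varepsilon)-1$ is necessary even for randomized policies.*

In online transportation, unit requests in a metric space are assigned on arrival to capacitated sites, at a cost equal to the distance. There are at most as many requests as the benchmark can serve.

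**Corollary 2.** *For every integer $\beta\ge3$, the optimal deterministic ratio for online transportation with $\beta$-fold capacity lies between $1+2^{1-\beta}$ and $1+2^{4-\beta}$.*

*Proof.* This is our model with one item, $q=B=1$, $v=0$ and no RDC. The upper-bound proofs use the RDC only to keep $\Phi$ finite. Without it, $\Phi(x)$ is finite whenever $|x|\le3|I|$, and every load in those proofs has total mass at most $2|I|$. Theorem 1 therefore gives the ratio $1+2\delta$. The instances of Theorem 2(c) do not need the RDC. ∎

### 3.4 Instantiation: Polynomial-time Selection

Fix a period $t$. For a set $A$ of DCs, write $f(A)=\sum_{k\in A}f_k$ and

$$\alpha_k^i(A)=c_{k,t}^i+\delta d^i(k,\xi_t)+f_k\,\mathbb I(k\notin A).$$

Thus DCs in $A$ are prepaid, and every other DC charges its fixed cost on each unit. Let

$$Q(A)=\min_{\text{plans }m}\ \sum_i\big[\alpha^i(A)\cdot m^i+\Phi^i(x_{t-1}^i+m^i)-\Phi^i(x_{t-1}^i)\big].$$

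A minimizer $\hat m(A)$ is found by one integral minimum-cost flow per ordered item. It satisfies $\Psi_t(\hat m(A))\le f(A)+Q(A)$. Conversely, a plan that uses exactly the DCs in $A$ has score at least $f(A)+Q(A)$. The Exact rule can therefore be implemented by enumerating the sets with $|A|\le q$.

The *Fast* rule avoids enumeration. It starts from $A=\{k:f_k=0\}$. While some $k\notin A$ has $[Q(A)-Q(A\cup\{k\})]/f_k>1$, it adds a DC that maximizes this quotient. It then returns $\hat m(A)$.

**Theorem 3.** *Under the hypotheses of Theorem 1, Layered-price Greedy with the Fast rule solves $O(qK^2)$ minimum-cost flow problems on $O(K(L+1))$ nodes per order, and*

$$\mathfrak R_\beta(\mathrm{ALG})\le1+\ln q+\frac\delta2\max\{q,\kappa,4\}.$$

The proof is in Section EC.4. The term $\ln q$ is essentially optimal. A single order encodes Set Cover on $q$ elements (Chen et al. 2026), and extra copies of the inventory do not change that instance. For every fixed $\eta>0$, approximating Set Cover within $(1-\eta)\ln q$ is NP-hard (Dinur and Steurer 2014).

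## 4. Refinements for Single-FDC Settings

The lower bounds of Theorem 2 exploit the policy's uncertainty about *which* FDC will be needed later. With one FDC this uncertainty disappears, and doubling the inventory already reduces the ratio to $O(\sqrt q)$.

Let $K=1$, let costs be time-invariant, and let $\beta\ge1$ be an integer. Assume $q$ is known, and put $\mu=q^{1/\beta}$ and $\Delta^i=f_0+c_0^i$. The $y$-th unit of item $i$ shipped from the FDC is said to have *position* $y$, and its price is

$$P^i(y)=\begin{cases}0,&y\le I_1^i,\\ \mu^{j-\beta}\Delta^i,&jI_1^i<y\le(j+1)I_1^i,\quad1\le j\le\beta-1,\\ \Delta^i,&y>\beta I_1^i.\end{cases}$$

The *Tiered-price* policy executes a feasible plan that minimizes $V_t(m)$ plus the prices of the FDC units it uses.

**Theorem 4.** *For $K=1$ and time-invariant costs, the Tiered-price policy has $\mathfrak R_\beta(\mathrm{ALG})\le2q^{1/\beta}$.*

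*Proof.* Moving a unit of position above $\beta I_1^i$ to the RDC saves the price $\Delta^i$ and adds at most $\Delta^i$ in cost. The executed plan therefore minimizes cost plus price over all plans, feasible or not.

Consider an item and a period. Suppose the FDC has already shipped $x$ units, and that the policy and the benchmark now take $m$ and $m^*$ units from it. Call the positions in $(x,x+\min\{m,m^*\}]$ *common*, those in $(x+m^*,x+m]$ *surplus*, and those in $(x+m,x+m^*]$ *deficit*. Positions are counted with multiplicity across periods.

Let $P_{\rm sur}$ and $P_{\rm def}$ be the total prices of surplus and deficit positions over all items. Comparing each executed plan with the benchmark's plan gives

$$\mathrm{ALG}+P_{\rm sur}\le\mathrm{OPT}+P_{\rm def}.\tag{5}$$

**Step I: Surplus positions.** The benchmark ships a unit from the RDC for each surplus position. Moving all surplus units of period $t$ to the RDC would therefore raise the policy's cost by at most $V_t(m_t^*)$, while saving their prices. By optimality of the executed plan, $P_{\rm sur}\le\mathrm{OPT}$. Also, a period has at most $q$ surplus positions, so the sum of $\Delta^i$ over all surplus positions is at most $q\,\mathrm{OPT}$.

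**Step II: Deficit positions.** Fix an item with $I=I_1^i\ge1$; other items have no deficit positions. We claim that for every integer $y\ge0$,

$$\#\{\text{deficit positions}>y+I\}\le\#\{\text{surplus positions}>y\}.\tag{6}$$

Suppose the left side equals $s>0$, and let $t$ be a period with a deficit position above $y+I$. Each of the $I$ positions in $(y,y+I]$ has either been shipped by the end of period $t$ or is a deficit position of period $t$. The benchmark has only $I$ units, so there are at most $I$ common and deficit positions in total, and $s$ of these lie above $y+I$. Hence at least $s$ positions in $(y,y+I]$ are surplus. This proves (6).

Multiply (6) by $P^i(y+I+1)-P^i(y+I)\ge0$ and sum over $y\ge0$. Since $P^i(I)=0$, the item's deficit prices total at most the sum of $P^i(y+I)$ over its surplus positions $y$. The definition of the prices gives $P^i(y+I)\le\mu P^i(y)+\mu^{1-\beta}\Delta^i$. With Step I,

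$$P_{\rm def}\le\mu P_{\rm sur}+\mu^{1-\beta}q\,\mathrm{OPT}=\mu P_{\rm sur}+\mu\,\mathrm{OPT}.$$

Substituting in (5) yields $\mathrm{ALG}\le(1+\mu)\mathrm{OPT}+(\mu-1)P_{\rm sur}\le2\mu\,\mathrm{OPT}$. ∎

**Lower Bound.** Iterating the structure of Example 1 gives a bound of the same order.

**Theorem 5.** *For $K=1$ and time-invariant costs, every deterministic policy has $\mathfrak R_\beta(\mathrm{ALG})\ge\max\{1,\lfloor q^{1/\beta}\rfloor-1\}$.*

*Proof.* An instance with an empty FDC gives the bound $1$. Now let $\nu=\lfloor q^{1/\beta}\rfloor\ge2$. Take $\nu^\beta$ items with $I_1^i=1$, fixed costs $f_0=1$ and $f_1=0$, and no variable costs. The first order requests every item. Whenever the policy serves an order entirely from the FDC, divide its items into $\nu$ equal parts and submit each part as a new order.

An order at depth $\beta$ consists of one item that the FDC has already shipped $\beta$ times, so the process ends by that depth. The orders form a tree with some number $s$ of internal nodes and $(\nu-1)s+1$ leaves. The policy pays $1$ for each leaf. The leaves are disjoint, so the benchmark can serve them all from the FDC and pay at most $s$. ∎

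## 5. Conclusion

We have determined how fast additional inventory removes the cost of not knowing future orders. For stable or distance-based costs, the required inventory multiple is logarithmic in the order size, whatever the number of warehouses, their fixed costs or their locations. To obtain this benefit, the firm must price its stock by how hard its past shipments would be to reroute, or ration it in some comparable way. A myopic policy needs exponentially more inventory.

Several questions remain open. For randomized policies with $B=1$, our bounds leave the rate between $e^{-\beta}$ and $2^{-\beta}$. The optimal trade-off for a fixed small $K\ge2$ is not determined, and we have not treated distance-based costs with $\beta<3$. It would also be useful to extend the layered potential to networks with replenishment.

## Electronic Companion: Omitted Proofs

### EC.1 Proof of Lemma 1

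Fix an item and write $x=x_{t-1}$. The flow problem for $\Phi(x+\hat m)$ has integral supplies and capacities. It therefore has an optimal solution made of unit routes $(k;k_0,\dots,k_L)$, where $k$ is the origin and $k_j$ is the location in layer $j$.

Call a route a *mover* if $k_0\ne k$. Choose an optimal solution with the fewest movers, which is a minimum-cost flow problem with a secondary objective. Suppose some mover has origin $k$ and $k_0=l$. We make two observations.

- *No mover enters $k$ in layer $0$.* If one did, from origin $k'$, we could exchange the origins of the two routes. Layer loads would be unchanged, and $\rho_0(k',l)\le\rho_0(k',k)+\rho_0(k,l)$. The new solution would be optimal and have fewer movers.
- *Layer $0$ is full at $k$.* Otherwise we could change $k_0$ from $l$ to $k$. If $L\ge1$, the cost would not increase, because $\rho_1(k,k_1)\le\rho_0(k,l)+\rho_1(l,k_1)$. If $L=0$, this is immediate. Again there would be fewer movers.

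Thus exactly $x_k+\hat m_k-\beta I_k\le\hat m_k$ movers leave $k$. It follows that $m=y_0-x$ is nonnegative and is obtained from $\hat m$ by relocating one unit per mover. Also $x+m=y_0\le\beta I$.

Let $R$ be the total $\rho_0$-cost of the movers. Starting every route at its layer-$0$ location shows that $\Phi(x+m)\le\Phi(x+\hat m)-R$. Relocating one unit from $k$ to $l$ raises $V_t+\delta G_t$ by at most

$$f_l+\bar h_l+(1+\delta)d(k,l)=\rho_0(k,l).$$

Hence the score does not increase. Treating each ordered item in turn proves the first assertion. If $\hat m=0$, there are no movers, so $y_0=x$. This proves the second. ∎

### EC.2 Proof of Lemma 2

Represent (2) by a network with one origin node per DC, one capacitated arc per layer and DC, uncapacitated rerouting arcs, and a sink $\circ$. The function $\Phi$ is convex, being the value of a linear program with right-hand side $x$. It is nondecreasing, because deleting flow preserves feasibility and does not raise the cost.

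**Step I: Increasing differences.** Linear programming duality gives

$$\Phi(x)=\max_\pi\Big\{\sum_kx_k(\pi_k-\pi_\circ)-H(\pi)\Big\},\qquad H(\pi)=\sum_{\text{arcs }(r,s)}\mathrm{cap}_{rs}\,(\pi_r-\pi_s-\mathrm{cost}_{rs})^+.\tag{7}$$

Here $\pi$ ranges over node potentials, $\pi_k$ is the potential of origin $k$, and $\infty\cdot0=0$. Each term of $H$ is a convex function of the difference of two coordinates. So $H$ is unchanged when a constant is added to $\pi$, and

$$H(\pi\vee\pi')+H(\pi\wedge\pi')\le H(\pi)+H(\pi'),\tag{8}$$

where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum.

Let $0\le x\le x'$ and $u\ge0$. Take maximizers $\pi$ for $x+u$ and $\pi'$ for $x'$, normalized so that $\pi_\circ=\pi'_\circ=0$. With inner products over the origin nodes,

$$(x'+u)\cdot(\pi\vee\pi')+x\cdot(\pi\wedge\pi')=x\cdot(\pi+\pi')+(x'-x+u)\cdot(\pi\vee\pi')\ge(x+u)\cdot\pi+x'\cdot\pi'.$$

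Together with (7) and (8), this gives

$$\Phi(x+u)-\Phi(x)\le\Phi(x'+u)-\Phi(x').\tag{9}$$

**Step II: Summation.** By (9), we may replace each $x_{t-1}$ in the lemma by $x$. Write $u^{<k}$ for the vector $u$ with coordinates $k,\dots,K$ set to zero, and $e_k$ for the $k$-th unit vector. Put

$$\lambda_k=\Phi(x+J^{<k+1})-\Phi(x+J^{<k})\ge0.$$

If $0\le u\le J$ and $J_k>0$, then (9) and convexity give

$$\Phi(x+u^{<k+1})-\Phi(x+u^{<k})\le\Phi(x+J^{<k}+u_ke_k)-\Phi(x+J^{<k})\le\frac{u_k}{J_k}\lambda_k.$$

If $J_k=0$, the left side is zero. Sum over $k$ and over $u=u_1,\dots,u_T$. Since $\sum_tu_t\le BJ$, the total is at most $B\sum_k\lambda_k=B[\Phi(x+J)-\Phi(x)]$. ∎

### EC.3 Proof of Theorem 2

**The network for row (a).** Fix integers $N\ge1$ and $M\ge q$. The FDCs are the pairs $(p,w)\in[N]\times\mathbb Z_M$, and we call $p$ the *index* of the FDC. The items are the vectors $z=(z_0,\dots,z_N)\in\mathbb Z_M^{N+1}$, so $n=M^{N+1}$. The benchmark holds $B$ units of item $z$ at each FDC $(p,z_p)$ with $p\in[N]$, and none at other FDCs. Each FDC has fixed cost $1$, the RDC has fixed cost $q$, and variable costs are zero.

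For nonempty $A\subseteq[N]$, an *$A$-order* requests one unit each of $q$ items that agree on the coordinates in $A$ and differ pairwise on every other coordinate. Its *core* consists of the FDCs $(p,z_p)$ with $p\in A$. Every other FDC stocks at most one of its items.

A unit shipped from outside the core is a *miss*. A plan with $r$ core FDCs and $\ell$ misses costs at least $r+\ell$, including when it uses the RDC. Since $r=0$ forces $\ell=q$,

$$\text{cost of the plan}\ \ge\ \max\{r,1\}+\frac{q-1}q\,\ell.\tag{10}$$

**Randomized policies.** Take $M=q$. For each $A$, the cosets of the subgroup generated by the indicator vector of $\{0,\dots,N\}\setminus A$ partition the items into $A$-orders.

Draw a uniformly random permutation $p_1,\dots,p_N$ of $[N]$ and put $A_j=\{p_1,\dots,p_j\}$. In phase $j=N,N-1,\dots,1$, submit $B$ copies of each order in the partition for $A_j$. The benchmark can serve phase $j$ from the FDCs of index $p_j$, with one shipment per order. Thus $\mathrm{OPT}\le nNB/q$.

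Fix an item and a positive integer $s<N$. FDCs with index in $A_s$ can ship at most $s\beta B$ units of this item. Any other unit that is not a miss is shipped in a phase $j>s$ from an index in $A_j\setminus A_s$. Given the history through phase $j$, the set $A_s$ is a uniformly random $s$-subset of $A_j$. The expected number of misses for this item is therefore at least

$$NB-s\beta B-B\sum_{j=s+1}^N\Big(1-\frac sj\Big)=sB\Big(1-\beta+\sum_{j=s+1}^N\frac1j\Big).$$

Choose $N=\lceil(s+1)e^\beta\rceil$. The last sum is at least $\ln\frac{N+1}{s+1}\ge\beta$, so each item has at least $sB$ expected misses. By (10),

$$\mathbb E[\mathrm{ALG}]\ge\frac{nNB}q\Big(1+(q-1)\frac sN\Big).$$

Some fixed permutation attains at least this expectation. Letting $s\to\infty$ gives the ratio $1+(q-1)e^{-\beta}$.

**Deterministic policies.** Take $B=1$, $N=2^\beta$ and $M$ large. Each item runs a knockout tournament on its $N$ indices. We construct an offline *reference solution* along with the orders.

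In each round $1,\dots,\beta$, pair up the surviving indices of each active item $z$. Each pair $A$ gives a request $(z,A)$. Group requests with the same $A$ into $A$-orders until no further order can be formed, and submit these orders. An item with an ungrouped request becomes inactive after the round.

After the policy serves an $A$-order, choose the surviving index for each of its items as follows:

- If the item was shipped from the core, the index of that FDC survives.
- Otherwise, the index of some core FDC used for this order survives, or $\min A$ if none was used.

The reference solution ships the item from the eliminated index. It thereby uses exactly $\max\{r,1\}\le2$ FDCs for this order.

In round $\beta+1$, each active item has one surviving index $p$. Group and submit the requests $(z,\{p\})$ in the same way, again deactivating items whose request is ungrouped. The reference solution serves each such order from its single core FDC.

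The reference solution uses each index of each item at most once, so it is feasible. There are at most $nN/q$ orders, so its cost $R$ satisfies $\mathrm{OPT}\le R\le2nN/q$.

An item that stays active throughout incurs at least one miss. Indeed, if it has none in the first $\beta$ rounds, its last surviving FDC has shipped all $\beta$ units, and its final request is a miss.

It remains to count inactive items. Fix a round, a set $A$, and the values of the coordinates in $A$. Among the ungrouped requests with these data, take a maximal family whose items differ pairwise on every coordinate outside $A$. This family has fewer than $q$ members. Every ungrouped item with these data agrees with one of them on some coordinate outside $A$, so there are at most $qNM^{N-|A|}$ such items.

Summing over the $M^{|A|}$ values and the at most $N^2$ sets $A$ gives at most $qN^3M^N$ deactivations per round. The fraction of items ever deactivated is thus at most $(\beta+1)qN^3/M$, which tends to zero as $M\to\infty$. By (10),

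$$\frac{\mathrm{ALG}}{\mathrm{OPT}}\ge\frac{R+(1-o(1))\,n(q-1)/q}{R}\ge1+(1-o(1))\frac{q-1}{2N}.$$

This completes row (a).

**Rows (b) and (c).** Use one item, $N$ FDCs with $B$ benchmark units each, and no fixed costs. An $A$-order is now a request for one unit, at cost $1$ from the FDCs in $A$ and cost $\kappa$ from every other DC. Run the same two constructions for this item, with no grouping.

The benchmark pays at most $NB$, and the policy pays $NB$ plus $\kappa-1$ per miss. The tournament forces at least one miss among $2^\beta$ requests. The random phases force an expected miss fraction of at least $s/N$, which tends to $e^{-\beta}$. This proves row (b).

For $\kappa=3$ these costs are distances. Join every two DCs by an edge of length $2$, join the destination of an $A$-order to each FDC in $A$ by an edge of length $1$, and take the shortest-path metric. This proves row (c). ∎

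### EC.4 Proof of Theorem 3

Fix a period $t$. The Fast rule evaluates $Q$ on $O(K^2)$ sets, and each evaluation involves at most $q$ items. This gives the stated number of flow problems.

**Step I: $Q$ is nonincreasing and supermodular.** Monotonicity is immediate. For supermodularity, fix an item with current load $x$. Add to the network of Section EC.2 a source with supply $S=S_t^i$, joined to each origin $k$ by an uncapacitated arc of cost $\alpha_k(A)$. Normalize the dual potential of this source to zero. The item's contribution to $Q(A)$ is then

$$\max\big\{x\cdot\pi-(|x|+S)\pi_\circ-H(\pi)\ :\ \pi_k\ge-\alpha_k(A)\text{ for all }k\big\}-\Phi(x).$$

If $\pi$ and $\pi'$ are optimal for $A$ and $A'$, then $\pi\vee\pi'$ is feasible for $A\cup A'$, and $\pi\wedge\pi'$ is feasible for $A\cap A'$. By (8) and summation over items,

$$Q(A\cup A')+Q(A\cap A')\ge Q(A)+Q(A').$$

**Step II: The score of the selected plan.** Let $A^*$ be the set of DCs used by $m_t^*$. Put

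$$F=f(A^*),\qquad Q^*=\Psi_t(m_t^*)-F,\qquad \Gamma(A)=Q(A)-Q^*.$$

Using $m_t^*$ as a candidate in the definition of $Q$ shows that $\Gamma(A^*)\le0$. It also shows that the initial set $A$, which has $f(A)=0$, satisfies $\Gamma(A)\le qF$. We claim that the final set satisfies

$$f(A)+\Gamma(A)\le(1+\ln q)F.\tag{11}$$

If $F=0$, this holds because every step of the rule decreases $f(A)+\Gamma(A)$.

Suppose $F>0$. At any stage, let $r$ be the largest quotient $[Q(A)-Q(A\cup\{k\})]/f_k$ over $k\notin A$, with $r=0$ if no DC remains. Step I gives

$$\Gamma(A)\le Q(A)-Q(A\cup A^*)\le\sum_{k\in A^*\setminus A}\big[Q(A)-Q(A\cup\{k\})\big]\le rF.$$

Define $\psi(y)=y$ for $y\le F$ and $\psi(y)=F(1+\ln(y/F))$ for $y\ge F$. This function is increasing, concave and differentiable.

When the rule adds a DC $k$, we have $r>1$ and $r\ge\Gamma(A)/F$, so $r\,\psi'(\Gamma(A))\ge1$. The step lowers $\Gamma$ by $rf_k$, and by concavity it lowers $\psi(\Gamma)$ by at least $f_k$. Hence $f(A)+\psi(\Gamma(A))$ never increases, and it starts at most at $\psi(qF)=(1+\ln q)F$. At termination $r\le1$, so $\Gamma(A)\le F$ and $\psi(\Gamma(A))=\Gamma(A)$. This proves (11).

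**Step III: Conclusion.** By Lemma 1 and (11),

$$\Psi_t(m_t)\le f(A)+Q(A)\le\Psi_t(m_t^*)+F\ln q.$$

The values of $F$ over all periods sum to at most $\mathrm{OPT}$. Inequality (4) therefore holds with $(\ln q)\,\mathrm{OPT}$ added to its right side, and the rest of the proof of Theorem 1 applies unchanged. ∎
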